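# Minimax Regret Estimation of Vector Parameters in Linear Models With a Random Model Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study linear minimax regret estimation of a deterministic complex vector whose weighted norm lies between two given bounds. The vector is observed in additive noise through a random matrix with known second-order statistics. This problem was previously solved for a scalar parameter. In every dimension greater than one, and for every mean, covariance and weighting, we show that a single semidefinite program yields an estimator whose worst-case regret is within a factor $5+2\sqrt2<8$ of the smallest achievable by a linear estimator. We then show that, unless P = NP, no polynomial-time method guarantees a fixed factor below 2, and the optimal regret *value* cannot be approximated within any fixed factor. For covariances of Kronecker form, which include a known matrix with arbitrary weighting, we solve the problem to any accuracy in polynomial time. Finally, for any compact, convex, balanced parameter set, we reduce regret minimization, up to an absolute constant, to a minimax mean-squared error problem with a modified mean matrix.

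**Index Terms**—Approximation algorithms, linear models, minimax regret, NP-hardness, random model matrix, semidefinite programming.

## I. INTRODUCTION

Recovering a deterministic vector $x$ from observations $y=Hx+w$, where $w$ is noise, is a basic task in communications, array processing and statistics. The mean-squared error (MSE) of a linear estimator depends on $x$, so in general no single estimator minimizes it. Two remedies are common when $x$ lies in an ellipsoid. The minimax MSE estimator minimizes the largest MSE [2], [3]. The minimax regret estimator minimizes the largest excess of the MSE over that of an oracle, namely the best linear estimator designed with knowledge of $x$ [4]. The second criterion keeps the design from being dictated by parameters that no estimator recovers well.

The first criterion is well understood computationally. Eldar [1] showed that it leads to a semidefinite program (SDP) even when $H$ is random and known only through its mean and covariance. More general sets and losses are treated in [6], [7].

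Much less is known about regret. For known $H$, the solution in [4] requires the weighting matrix to commute with $H^*C_w^{-1}H$, where $C_w$ is the noise covariance. The treatment of random $x$ in [5] uses joint diagonalizability or a first-order approximation. For random $H$, [1] solves the scalar case and leaves the vector case open.

Regret has also been studied for the data error [8], for combinatorial problems [9], and over Wasserstein balls [10], [11], with hardness results in [9], [10]. For linear costs in a box, optimizing at the center gives a factor of 2 [12]. That device fails here, because the oracle at the center of the ellipsoid is the zero estimator.

In this paper we treat the vector problem of [1] with no structural assumptions. After formulating it in Section II, we prove our main result in Section III. The worst-case regret of *every* linear estimator equals, within a factor $5+2\sqrt2$, an explicit convex function minus a constant that does not depend on the estimator. The constant is not needed for minimization, so one SDP gives a near-optimal estimator.

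In Section IV we show that some loss is unavoidable unless P = NP. It is NP-hard to guarantee a fixed factor below 2, and NP-hard to approximate the optimal value within any fixed factor. Thus a good estimator can be found efficiently even though its regret cannot be estimated efficiently. We do not determine the best factor between 2 and $5+2\sqrt2$.

In Section V we give an exact formulation for the Kronecker channel model, which also removes the commutativity assumption of [4]. In Section VI we compare the regret and MSE criteria and extend the constant-factor guarantee to balanced convex sets.

Vectors and matrices are complex. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\preceq$ for the semidefinite order. The $j$th coordinate vector is $e_j$, and $P_x^\perp$ is the orthogonal projector onto the complement of $x\ne0$.

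## II. MINIMAX REGRET PROBLEM

Let
$$y=Hx+w \tag{1}$$
where $H$ is a random $n\times m$ matrix with mean $M$, and $m\ge2$. The noise $w$ is independent of $H$, with zero mean and covariance $C_w\succ0$. Denoting the rows of $H-M$ by $\tilde h_i$, we are given $C_{ij}=E\{\tilde h_i^*\tilde h_j\}$. The covariance $\Sigma(x)$ of $y$ then has entries $[C_w]_{ij}+x^*C_{ji}x$. The parameter satisfies $L^2\le x^*Tx\le U^2$, where $T\succ0$, $U>0$ and $0\le L\le U$.

The MSE of $\hat x=Gy$ is [1]
$$\mathcal E(G,x)=x^*A(G)x+N(G) \tag{2}$$
where
$$A(G)=(I-GM)^*(I-GM)+\sum_{ij}[G^*G]_{ij}C_{ij},\qquad N(G)=\mathrm{Tr}(GC_wG^*).$$
For fixed $x$, the unique minimizer of (2) is the oracle $G(x)=x\,g(x)^*$, with $g(x)=(\Sigma(x)+Mxx^*M^*)^{-1}Mx$. Its MSE is
$$\rho(x)=\frac{\|x\|^2}{1+\gamma(x)},\qquad \gamma(x)=x^*M^*\Sigma(x)^{-1}Mx. \tag{3}$$
By the orthogonality principle, the regret is
$$\mathcal R(G,x)=\mathcal E(G,x)-\rho(x)=E\|(G-G(x))y\|^2. \tag{4}$$
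Our problem is
$$\mathcal R_L^o=\min_G\mathcal R_L(G),\qquad \mathcal R_L(G)=\max_{L^2\le x^*Tx\le U^2}\mathcal R(G,x). \tag{5}$$
In particular, $\mathcal R_U(G)$ is the largest regret on the boundary $\mathcal S=\{x:x^*Tx=U^2\}$, and $\mathcal R_U(G)\le\mathcal R_L(G)\le\mathcal R_0(G)$.

For fixed $G$ and $x\ne0$, we split the error into its parts along and across $x$:
$$\mathcal E(G,x)=\|x\|^2k(x)+p(x),\qquad k(x)=E\left|1-\frac{x^*Gy}{\|x\|^2}\right|^2,\quad p(x)=E\|P_x^\perp Gy\|^2. \tag{6}$$
The first term is the MSE of the linear estimator $(I-P_x^\perp)G$. Therefore
$$\|x\|^2k(x)\ge\rho(x),\qquad p(x)\le\mathcal R(G,x). \tag{7}$$

*Lemma 1:* The function $s\mapsto\mathcal R(G,\sqrt s\,x)$ is convex on $s\ge0$, and
$$\mathcal R_0(G)=\max\{N(G),\mathcal R_U(G)\}\le\frac{m}{m-1}\mathcal R_U(G). \tag{8}$$

*Proof:* The function is the supremum over $G'$ of $\mathcal E(G,\sqrt s\,x)-\mathcal E(G',\sqrt s\,x)$, which is affine in $s$. Convexity and $\mathcal R(G,0)=N(G)$ give the equality in (8). Let $u_1,\dots,u_m\in\mathcal S$ be orthogonal eigenvectors of $T$. By (7),
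$$m\,\mathcal R_U(G)\ge\sum_ip(u_i)\ge\sum_iE\|P_{u_i}^\perp Gw\|^2=(m-1)N(G).\qquad\blacksquare$$

For a scalar parameter, $L=U$ makes the minimax regret zero. For a vector, Lemma 1 shows that the lower bound changes it by a factor of at most $m/(m-1)$.

## III. NEAR-OPTIMAL REGRET ESTIMATOR

The difficulty in (5) is the function $\rho$, which can have narrow dips that are hard to locate. We will not try to locate them. Instead, we use $G$ itself to build competing estimators. A small regret then forces the MSE of $G$ to be close to a known quadratic form on a hyperplane.

### A. Comparison of Two Directions

Fix $G$ and put $r=\mathcal R_U(G)$. By (7), $p\le r$ on $\mathcal S$.

*Lemma 2:* If $u,v\in\mathcal S$ and $u^*v=u^*Tv=0$, then
$$k(u)-k(v)\le\frac r{\|u\|^2}+\frac{2\sqrt{p(u)\,(r-p(v))}}{\|u\|\,\|v\|}. \tag{9}$$

*Proof:* For $s>0$, let $\alpha=(1+s)^{-1/2}$, $\beta=\alpha\sqrt s$ and $x_\pm=\beta v\pm\alpha u$. Both points lie in $\mathcal S$, and $\|x_\pm\|^2=\alpha^2\|u\|^2+\beta^2\|v\|^2$. By (2),
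$$\tfrac12\sum_\pm\mathcal E(G,x_\pm)=\alpha^2\mathcal E(G,u)+\beta^2\mathcal E(G,v). \tag{10}$$

At $x_\pm$, consider the competitor $x_\pm v^*G/(\beta\|v\|^2)$. Its error is $x_\pm$ multiplied by
$$\left(\frac{v^*GHv}{\|v\|^2}-1\right)\pm\frac\alpha\beta\,\frac{v^*GHu}{\|v\|^2}+\frac{v^*Gw}{\beta\|v\|^2}.$$
The last term is uncorrelated with the others, and the remaining cross term cancels when we average over the sign. Since $1/\beta^2=1+1/s$,
$$\tfrac12\sum_\pm\frac{\rho(x_\pm)}{\|x_\pm\|^2}\le k(v)+\frac{E|v^*G(Hu+w)|^2}{s\|v\|^4}\le k(v)+\frac{p(u)}{s\|v\|^2} \tag{11}$$
where the second step uses $v\perp u$.

The average regret at $x_\pm$ is at most $r$. Combining (6), (10) and (11), and using $\beta^2/s=\alpha^2$, we obtain
$$r\ge\alpha^2\|u\|^2(k(u)-k(v))+\beta^2p(v)-\frac{\alpha^2\|u\|^2p(u)}{s\|v\|^2}.$$
Multiplying by $1+s$ gives
$$\|u\|^2(k(u)-k(v))\le r+s(r-p(v))+\frac{\|u\|^2p(u)}{s\|v\|^2}.$$
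The infimum over $s>0$ yields (9). ∎

### B. A Computable Equivalent of the Regret

Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $T$, and let $\tau=\sqrt{\lambda_1/\lambda_2}\le1$. Let $a\in\mathcal S$ be an eigenvector for $\lambda_1$, that is, a longest semi-axis of the ellipsoid. Define
$$\mathcal S_a=\{z\in\mathcal S:a^*z=0\},\qquad \rho_0=\frac{\rho(a)}{\|a\|^2},\qquad f(z)=\mathcal E(G,z)-\rho_0\|z\|^2$$
and
$$F(G)=\mathcal E(G,a)+\max_{z\in\mathcal S_a}f(z). \tag{12}$$

We first show that $f$ is nearly constant on $\mathcal S_a$. Every $z\in\mathcal S_a$ satisfies $a^*Tz=0$ and $\tau_z:=\|z\|/\|a\|\le\tau$. Put $q=\|a\|^2k(a)-\rho(a)$, so that $0\le q\le r$. By (6),
$$f(z)=\|z\|^2(k(z)-k(a))+p(z)+\tau_z^2q.$$
Lemma 2 with $(u,v)=(z,a)$ gives
$$f(z)\le2r+2\tau\sqrt{r(r-p(a))}+\tau^2q.$$
With $(u,v)=(a,z)$ it gives
$$f(z)\ge-\tau_z^2(r-q)-2\tau_z\sqrt{r\,p(a)}\ge-\tau^2(r-q)-2\tau\sqrt{r\,p(a)}.$$
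Since $\sqrt{r-p(a)}+\sqrt{p(a)}\le\sqrt{2r}$, it follows that
$$\max_{\mathcal S_a}f-\min_{\mathcal S_a}f\le(\sqrt2+\tau)^2\,r. \tag{13}$$

To pass from $\mathcal S_a$ to all of $\mathcal S$, consider the triples $(z,x,x')$ with
$$z\in\mathcal S_a,\qquad x=\alpha a+\beta z,\qquad x'=-\bar\beta a+\bar\alpha z,\qquad|\alpha|^2+|\beta|^2=1.$$
Here $x,x'\in\mathcal S$, and every point of $\mathcal S$ occurs as $x$ in some triple. Because $xx^*+x'x'^*=aa^*+zz^*$,
$$\mathcal R(G,x)+\mathcal R(G,x')=\mathcal E(G,a)+f(z)-\big[\rho(x)+\rho(x')-\rho_0\|z\|^2\big]. \tag{14}$$
Let $\kappa$ be the minimum of the bracket over the compact set of triples. This number does not depend on $G$.

The right side of (14) is at most $F(G)-\kappa$, and regrets are nonnegative. Hence $\mathcal R_U(G)\le F(G)-\kappa$. Taking $\alpha=1$ and using $P_a^\perp+P_z^\perp\succeq I$, we also have
$$N(G)\le p(a)+p(z)\le\mathcal R(G,a)+\mathcal R(G,z)\le F(G)-\kappa.$$
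By Lemma 1, $\mathcal R_0(G)\le F(G)-\kappa$.

In the other direction, evaluate (14) at a triple that attains $\kappa$. With (13),
$$F(G)-\kappa=\mathcal R(G,x)+\mathcal R(G,x')+\max_{\mathcal S_a}f-f(z)\le\big(2+(\sqrt2+\tau)^2\big)r.$$

### C. SDP Formulation

Complete $a$ to a set of $m$ orthogonal eigenvectors of $T$ in $\mathcal S$, and let the other $m-1$ vectors be the columns of $V$. Then
$$F(G)=a^*A(G)a+2N(G)+\lambda_{\max}\big(V^*(A(G)-\rho_0I)V\big).$$
We represent $A(G)$ and $N(G)$ as in [1], by the linear matrix inequalities (LMIs)
$$\begin{bmatrix}X&G\\G^*&C_w^{-1}\end{bmatrix}\succeq0,\quad\begin{bmatrix}\Gamma&G^*\\G&I\end{bmatrix}\succeq0,\quad\begin{bmatrix}Y-\sum_{ij}[\Gamma]_{ij}C_{ij}&(I-GM)^*\\I-GM&I\end{bmatrix}\succeq0. \tag{15}$$
The sum in (15) equals $E\{(H-M)^*\Gamma(H-M)\}$ and is thus monotone in $\Gamma$. By Schur complements, (15) implies $\mathrm{Tr}\,X\ge N(G)$ and $Y\succeq A(G)$, and both equalities can be attained together. Minimizing $F$ is therefore the SDP
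$$\min_{G,X,Y,\Gamma,\lambda}\big\{a^*Ya+2\,\mathrm{Tr}\,X+\lambda\ :\ (15),\ \ V^*(Y-\rho_0I)V\preceq\lambda I\big\}. \tag{16}$$

### D. Summary of the Estimator

We have proved the following.

**Theorem 1 (Near-Optimal Regret Estimator):** *Consider the model (1) with $m\ge2$, $C_w\succ0$, $T\succ0$, and any mean and covariance of $H$. Let $c_T=2+(\sqrt2+\tau)^2\le5+2\sqrt2$. There is a number $\kappa$, independent of $G$ and $L$, such that*
$$\mathcal R_L(G)\le F(G)-\kappa\le c_T\,\mathcal R_L(G) \tag{17}$$
*for every $G$ and every $0\le L\le U$. Consequently, a solution $\hat G$ of the SDP (16) satisfies*
$$\mathcal R_L(\hat G)\le c_T\,\mathcal R_L^o$$
*simultaneously for all $L$. Solving (16) to within $\epsilon$ adds at most $\epsilon$ to this bound.*

Since (17) holds for every $G$, the guarantee survives design constraints. For example, minimizing $F$ over causal or Toeplitz matrices comes within the factor $c_T$ of the best estimator of that form.

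The theorem also covers the regret of [5] for a random $x$, independent of $H$ and $w$, whose correlation matrix $\Pi$ is known only to satisfy $L^2\le\mathrm{Tr}(T\Pi)\le U^2$. That regret is convex in $\Pi$, so its maximum is attained at some $\Pi=xx^*$.

## IV. HARDNESS OF APPROXIMATION

We reduce from the following problem: given an integer matrix $D$ with $d$ columns and an integer vector $b$, decide whether $D\sigma=b$ for some $\sigma\in\{\pm1\}^d$. It contains exact cover and is therefore NP-complete [13].

### A. Construction of the Model

Take $K\ge2$ systems $D\sigma=b_j$ with a common matrix and $d\ge1$. Fix a rational $0<\epsilon\le1/12$ and set
$$\theta=\frac\epsilon{2d},\qquad\Lambda=\frac{K(1+\|D\|_F^2)}\epsilon,\qquad\nu=\frac{\epsilon\theta^2}{2(d+1)}.$$
The parameter is $x=(u,v)\in\mathbb C^K\times\mathbb C^d$, with $T=I$ and $U=1$. The observation consists of $K+1$ independent blocks. The first is a flat fading channel,
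$$y^{(0)}=hu+w^{(0)}$$
where $h$ has mean 1 and variance 1, and $w^{(0)}$ has covariance $\epsilon I$. For $1\le j\le K$, write $t=\theta u_j$ and let block $j$ be
$$\begin{aligned}y^{(j)}_0&=t+\Lambda\Big[\sum_{i=1}^d(\xi_iv_i-\xi_i't)+\zeta^T(Dv-tb_j)+\sum_{l\ne j}\chi_lu_l\Big]+w_0^{(j)}\\ y_i^{(j)}&=\Lambda(\xi_i'v_i-\xi_it)+w_i^{(j)},\qquad1\le i\le d.\end{aligned} \tag{18}$$
The entries of $\xi,\xi',\zeta,\chi$ are independent random signs, drawn afresh for each $j$, and $w^{(j)}$ has covariance $\nu I$.

This is an instance of (1) with rational data of polynomial size. The quantity $\gamma$ in (3) is a sum $\gamma_0+\dots+\gamma_K$ over the blocks, with $\gamma_0=\|u\|^2/(\epsilon+\|u\|^2)<1$. The next lemma shows that block $j$ helps the oracle appreciably only if system $j$ is solvable.

*Lemma 3:* Let $1\le j\le K$ and $\|x\|\le1$.

1) If system $j$ is unsolvable, or if $\|x\|^2-|u_j|^2\ge\epsilon$, then $\gamma_j(x)\le\epsilon/K$.
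2) If $\sigma$ solves system $j$, then the unit vector $x^\circ=(e_j,\theta\sigma)/\sqrt{1+\theta^2d}$ has $\rho(x^\circ)\le\epsilon$.

*Proof:* If $t=0$, then $\gamma_j=0$. Otherwise $\gamma_j$ is $|t|^2$ divided by the least variance of $y_0^{(j)}+\sum_i\alpha_iy_i^{(j)}$ over $\alpha\in\mathbb C^d$. This variance is
$$\Lambda^2\Big[\sum_i\big(|v_i-\alpha_it|^2+|\alpha_iv_i-t|^2\big)+\|Dv-tb_j\|^2+\sum_{l\ne j}|u_l|^2\Big]+\nu(1+\|\alpha\|^2). \tag{19}$$
The minimum of the $i$th summand over $\alpha_i$ is $|v_i^2-t^2|^2/(|v_i|^2+|t|^2)$. This is at least $\min_\pm|v_i\pm t|^2$, since $\max_\pm|v_i\pm t|^2\ge|v_i|^2+|t|^2$. Thus, for some sign vector $\sigma$, (19) is at least $\Lambda^2\Delta$, where
$$\Delta=\|v-t\sigma\|^2+\|Dv-tb_j\|^2+\sum_{l\ne j}|u_l|^2.$$

If system $j$ is unsolvable, then $\|D\sigma-b_j\|\ge1$, so
$$|t|\le\|D\|_F\|v-t\sigma\|+\|Dv-tb_j\|\le\sqrt{(1+\|D\|_F^2)\Delta}.$$
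If $\|x\|^2-|u_j|^2\ge\epsilon$, then $\sqrt\epsilon\le\sqrt\Delta+\theta\sqrt d$, so $\Delta\ge\epsilon/4\ge|t|^2$. In both cases $\gamma_j\le(1+\|D\|_F^2)/\Lambda^2\le\epsilon/K$.

For part 2, the choice $\alpha=\sigma$ makes the bracket in (19) vanish at $x^\circ$. There $|t|^2\ge\theta^2/2$, so $\gamma_j(x^\circ)\ge1/\epsilon$. ∎

### B. Estimators With Small Regret

Suppose that $\mathcal R_U(G)\le1$. Let $c_l$ and $c_l'$ be the columns of $G$ that multiply $y_l^{(0)}$ and $y_0^{(l)}$, so that $GMe_l=c_l+\theta c_l'$ for $l\le K$. We claim that
$$\sum_l\|c_l\|^2\le2/\epsilon,\qquad\|c_l'\|^2\le2\epsilon/K. \tag{20}$$
The first bound holds because $N(G)\le2$ by Lemma 1. For the second, take $x=e_{l'}$ with $l'\le K$ and $l'\ne l$. The variable $\chi_{l'}$ of block $l$ contributes $\Lambda^2\|c_l'\|^2$ to $\mathcal E(G,x)$, and $\mathcal E(G,x)\le\rho(x)+1\le2$.

*Lemma 4:* Let $K>5/\epsilon^3$, and suppose that system $j$ is the only solvable one.

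1) The estimator $G_jy=\frac12y_j^{(0)}e_j$ has $\mathcal R_0(G_j)\le\frac12+\epsilon$.
2) If $\mathcal R_U(G)\le1-4\epsilon$, then $\|GMe_j\|>\min_{l\le K}\|GMe_l\|$.

*Proof:* A direct calculation gives
$$\mathcal R(G_j,x)=\|x\|^2\frac{\gamma(x)}{1+\gamma(x)}-\frac{|u_j|^2}2+\frac\epsilon4.$$
If $\|x\|^2-|u_j|^2\ge\epsilon$, then $\gamma(x)\le1+\epsilon$ by Lemma 3, and the regret is at most $\frac12+\frac\epsilon2$. Otherwise it is at most $\frac12\|x\|^2+\frac{3\epsilon}4$. This proves part 1.

For part 2, the squared bias is at most the MSE, so
$$\|x^\circ-GMx^\circ\|^2\le\rho(x^\circ)+1-4\epsilon\le1-3\epsilon.$$
The mean $Mx$ depends only on $u$. Hence $\|GMe_j\|\ge\|GMx^\circ\|\ge1-\sqrt{1-3\epsilon}>\epsilon$. On the other hand, (20) gives $\sum_{l\le K}\|GMe_l\|^2\le4/\epsilon+4\epsilon\theta^2\le5/\epsilon$. The smallest term is thus below $\epsilon^2$. ∎

### C. The Reduction

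Suppose that a polynomial-time algorithm always returns $G$ with $\mathcal R_L(G)\le(2-\delta)\mathcal R_L^o$, for a fixed rational $0<\delta\le1$. Set $\epsilon=\delta/12$ and fix $K>5/\epsilon^3$. Given $K$ systems, run the algorithm on the model above and discard an index that minimizes $\|GMe_l\|$.

If exactly one system is solvable, then $\mathcal R_U(G)\le(2-\delta)(\frac12+\epsilon)\le1-4\epsilon$, and by Lemma 4 that system is kept. If several are solvable, at least one is kept. So this step preserves the existence of a solvable system.

We now prune the self-reduction tree, a standard technique in complexity theory [14]. Start with the list $\{b\}$. Remove a column of $D$, and replace each right-hand side by the two obtained by adding and subtracting that column. If columns remain, apply the discarding step to groups of $K$ entries until fewer than $K$ are left, and repeat. When no columns remain, the original system is solvable if and only if the list contains the zero vector. At most $dK$ calls are made, so P = NP.

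To treat the optimal value, take $K=2$ and $b_1=b_2=b$, and omit block 0. If the system is unsolvable, then $\gamma\le\epsilon$ on the unit ball, and $G=0$ shows that $\mathcal R_L^o\le\epsilon$. If it is solvable, the second bound in (20) still applies. Any $G$ with $\mathcal R_U(G)\le1$ then has $\|GMx^\circ\|\le\epsilon/2$, so
$$\mathcal R(G,x^\circ)\ge(1-\epsilon/2)^2-\epsilon\ge1-2\epsilon.$$
Hence $\mathcal R_L^o\ge1-2\epsilon$, and $\epsilon$ can be arbitrarily small.

Finally, consider choosing among a given list of estimators. The quantity $\mathcal D(G,G')=\max_x[\mathcal E(G,x)-\mathcal E(G',x)]$, with $x$ as in (5), requires one eigenvalue computation, and $\mathcal D(G,G')\le\mathcal R_L(G)$. Choose $\tilde G$ in the list to minimize $\max_{G'}\mathcal D(\tilde G,G')$, where $G'$ also ranges over the list. Then, for every listed $G$,
$$\mathcal R_L(\tilde G)\le\mathcal R_L(G)+\mathcal D(\tilde G,G)\le\mathcal R_L(G)+\max_{G'}\mathcal D(G,G')\le2\,\mathcal R_L(G).$$
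The reduction above only compares the output with $G_1,\dots,G_K$, so it applies to this selection problem too. These findings are collected below.

**Theorem 2 (Hardness):** *Unless P = NP, the following hold, even for $T=I$, $U=1$ and any fixed $L\in[0,1]$.*

1) *For no fixed $c<2$ can a polynomial-time algorithm always find $G$ with $\mathcal R_L(G)\le c\,\mathcal R_L^o$.*
2) *The value $\mathcal R_L^o$ cannot be approximated in polynomial time within any fixed factor.*
3) *For selection from a given list of linear estimators, no fixed factor below 2 is achievable in polynomial time, while pairwise comparison achieves the factor 2.*

## V. EXACT SOLUTION FOR THE KRONECKER MODEL

Suppose now that $C_{ij}=[C]_{ji}B$ with $B,C\succeq0$, so that
$$\Sigma(x)=C_w+(x^*Bx)\,C. \tag{21}$$
This covers channels with separate transmit and receive correlations, uncorrelated entries of equal variance, and known $H$, for which $B=0$. By moving a scalar from $C$ to $B$, we may assume that $C\preceq C_w$.

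Let $Q(\beta)=M^*(C_w+\beta C)^{-1}M$. For $P\in\{L^2,U^2\}$ and $\beta,\phi\ge0$, define
$$\psi(P,\beta,\phi)=\max\Big\{x^*A(G)x-\frac{\|x\|^2}{1+\phi}:\ x^*Tx=P,\ x^*Bx\le\beta,\ x^*Q(\beta)x\ge\phi\Big\} \tag{22}$$
with $\max\emptyset=-\infty$. Since $Q$ is nonincreasing, every feasible $x$ has $\gamma(x)\ge\phi$. Conversely, any $x$ with $x^*Tx=P$ is feasible for $\beta=x^*Bx$ and $\phi=\gamma(x)$. By the convexity in Lemma 1,
$$\mathcal R_L(G)=N(G)+\max_{P,\beta,\phi}\psi(P,\beta,\phi). \tag{23}$$

Over the complex field, (22) has an exact semidefinite relaxation. This fact is known [15], [16], and we recall the argument. Replace $xx^*$ by $\Pi\succeq0$, and fix the three constrained traces at their values at an optimum. The objective is maximized at an extreme point of the resulting compact set. If that point had rank at least two, the Hermitian matrices on its range would have real dimension at least four. Some nonzero perturbation would then preserve all three traces, contradicting extremality.

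Applying the minimax theorem on $\{\Pi\succeq0:\mathrm{Tr}(T\Pi)=P\}$ shows that $\psi$ is the infimum of $\lambda P+\mu\beta-\nu\phi$ over real $\lambda$ and $\mu,\nu\ge0$ that satisfy the first inequality below. Thus $\mathcal R_L(G)<t$ if and only if, for every $(P,\beta,\phi)$, there are such multipliers with
$$A(G)\preceq\lambda T+\frac{I}{1+\phi}+\mu B-\nu Q(\beta),\qquad N(G)+\lambda P+\mu\beta-\nu\phi<t. \tag{24}$$
By (15), these conditions can be written as LMIs.

### A. A Finite SDP

Let $0<\epsilon\le1$, $\bar\beta=U^2\lambda_{\max}(T^{-1}B)$ and $\bar\phi=U^2\lambda_{\max}(T^{-1}Q(0))$. Restrict $\beta$ and $\phi$ to the numbers $(1+\epsilon)^i-1$, $i\ge0$, stopping at the first ones that reach $\bar\beta$ and $\bar\phi$. Minimize $t$ subject to (24) on this grid. The infimum is at most $\mathcal R_L^o$.

Given $x$ with $x^*Tx=P$, round $x^*Bx$ up to a grid point $\beta$. Then round $x^*Q(\beta)x$ down to a grid point $\phi$. Since $\beta\le\epsilon+(1+\epsilon)x^*Bx$ and $C\preceq C_w$, we have $C_w+\beta C\preceq(1+\epsilon)\Sigma(x)$. Hence $x$ is feasible in (22), and
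$$\frac{\|x\|^2}{1+\phi}\le(1+\epsilon)^2\rho(x).$$
Every feasible pair $(G,t)$ therefore has $\mathcal R_L(G)\le t+3\epsilon\bar\rho$, where $\bar\rho$ is the largest oracle MSE on the parameter set.

### B. Arbitrary Accuracy

Assume rational data, and fix rational $G$ and $t$. Multiply the matrix inequality in (24) by $(1+\phi)\det(C_w+\beta C)>0$. It becomes $\Psi\succeq0$, where the entries of $\Psi$ are polynomials in $(\beta,\phi,\lambda,\mu,\nu)$. This holds exactly when all coefficients of $\det(sI+\Psi)$, as a polynomial in $s$, are nonnegative. These coefficients have degree $O(mn)$ in five variables and can be computed in polynomial time by interpolation.

For each $P$, condition (24) is therefore a first-order sentence over the reals in five variables. Sentences with a fixed number of variables can be decided in time polynomial in the number, degrees and bit lengths of their polynomials [17]. Bisection in $t$ then evaluates $\mathcal R_L(G)$ to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

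A convex function that can be evaluated in this way can be minimized over a given ball in polynomial time in the same sense [18, Thm. 4.3.13]. Every minimizer of $\mathcal R_L$ satisfies $N(G)\le2\|a\|^2$, by Lemma 1 and comparison with $G=0$, which supplies the ball. We arrive at the following.

**Theorem 3 (Kronecker Model):** *Let $x$ be complex, let (21) hold with $C\preceq C_w$, and let $M$ and $T\succ0$ be arbitrary.*

1) *$\mathcal R_L(G)<t$ if and only if (24) is solvable for all $P\in\{L^2,U^2\}$ and $\beta,\phi\ge0$.*
2) *For $0<\epsilon\le1$, the grid SDP has $O(\epsilon^{-2}\log(2+\bar\beta)\log(2+\bar\phi))$ LMIs and value at most $\mathcal R_L^o$. Its feasible points satisfy $\mathcal R_L(G)\le t+3\epsilon\bar\rho$.*
3) *For rational data, an estimator with $\mathcal R_L(G)\le\mathcal R_L^o+\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

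## VI. RELATION TO MINIMAX MSE ESTIMATION

### A. Euclidean Norm Bound

Let $T=I$, and let $G_{\rm MX}$ minimize $J(G)=N(G)+U^2\lambda_{\max}(A(G))$, the worst-case MSE. Fix any $G$ and put $r=\mathcal R_U(G)$. Let $u,v\in\mathcal S$ be orthogonal eigenvectors for the largest and smallest eigenvalues of $A(G)$. Lemma 2 and (6) give $\mathcal E(G,u)-\mathcal E(G,v)\le4r$. Thus, for $x\in\mathcal S$,
$$\mathcal E(G_{\rm MX},x)\le\mathcal E(G,u)\le\mathcal E(G,x)+4r$$
and so $\mathcal R_U(G_{\rm MX})\le5r$.

The function $J-N$ is convex and $N$ is a quadratic form. Optimality of $G_{\rm MX}$ therefore gives
$$N(G-G_{\rm MX})\le J(G)-J(G_{\rm MX})\le\mathcal E(G,u)-\rho(u)\le r.$$
Since $N(G)\le2r$, we get $N(G_{\rm MX})\le(1+\sqrt2)^2r$. By Lemma 1, $\mathcal R_0(G_{\rm MX})\le6r$.

### B. Example

No such bound holds for general $T$. Let $m=n=2$, $T=\mathrm{diag}(1,4)$, $U=1$ and $C_w=\sigma^2I$. Let $H=hI$, where $h$ has mean 1 and variance 1. Then $\gamma(x)=\|x\|^2/(\sigma^2+\|x\|^2)<1$ and $\mathcal E(I/2,x)=(\|x\|^2+\sigma^2)/2$. Hence $\mathcal R_L^o\le\sigma^2/2$.

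The oracle $G(e_1)=e_1e_1^*/(2+\sigma^2)$ has $A(G(e_1))=\mathrm{diag}(c,1)$ with $c\ge1/2$. Its MSE on the ellipsoid is thus largest at $e_1$, which makes it the unique minimax MSE estimator. Its regret at $e_2/2$ is at least $1/(8+16\sigma^2)$. As $\sigma\to0$ this stays bounded away from zero, while the estimator of Theorem 1 has regret at most $4\sigma^2$.

### C. General Convex Sets

In the example, even the oracle cannot remove the random gain $h$. This suggests estimating a randomly scaled version of $x$. Let $\mathcal X\ne\{0\}$ be compact, convex and balanced, meaning that $\zeta\mathcal X\subseteq\mathcal X$ for $|\zeta|\le1$. Let $a$ be a longest vector in $\mathcal X$, and define
$$\eta=g(a)^*Ha,\qquad W(G)=\max_{x\in\mathcal X}E\|Gy-\eta x\|^2,\qquad\mathcal R_{\mathcal X}(G)=\max_{x\in\mathcal X}\mathcal R(G,x).$$

Put $\omega=(E|\eta|^2)^{1/2}$. If $\omega=0$, then $G=0$ minimizes $W$. Otherwise $W(G)/\omega^2$ is the worst-case MSE of $G/\omega$ in a model with mean $E\{\bar\eta H\}/\omega$ and the same uncentered second moments as $H$. Such a model exists by the Cauchy–Schwarz inequality. Minimizing $W$ is thus a minimax MSE problem.

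The next lemma is related to the classical fact that an operator which nearly preserves every line is close to a scalar (cf. [19]).

*Lemma 5:* $W(G)\le34\,\mathcal R_{\mathcal X}(G)$ for every $G$.

*Proof:* Put $r=\mathcal R_{\mathcal X}(G)$ and $Z=GH-\eta I$. By (4), (7) and homogeneity,
$$N(G)\le r,\qquad E\|Za\|^2\le r,\qquad E\|P_x^\perp Zx\|^2\le s^2r\quad(0\ne x\in s\mathcal X).$$
Fix $0\ne x\in\mathcal X$, with its phase chosen so that $a^*x\ge0$. Let $\zeta=\|x\|/\|a\|\le1$ and $z=x-\zeta a\in2\mathcal X$. If $z=0$, then $E\|Zx\|^2\le r$.

Otherwise $\|z\|^2=2z^*x\le2\|x\|^2$, which gives $\|P_z^\perp x\|^2\ge\|x\|^2/2$. Write $Zx=\xi x+P_x^\perp Zx$, where $\xi$ is a random scalar. Then
$$\xi x=Zz+\zeta Za-P_x^\perp Zx.$$
Applying $P_z^\perp$ and the triangle inequality in mean square yields $(E|\xi|^2)^{1/2}\|x\|/\sqrt2\le4\sqrt r$. So $E\|Zx\|^2\le33r$, and $E\|Gy-\eta x\|^2=E\|Zx\|^2+N(G)\le34r$. ∎

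Suppose that $W(\tilde G)\le c\min_GW(G)$ with $c\ge1$. By (4), the triangle inequality and Lemma 5, every $G$ satisfies
$$\sqrt{\mathcal R_{\mathcal X}(\tilde G)}\le\sqrt{\mathcal R_{\mathcal X}(G)}+\sqrt{W(G)}+\sqrt{W(\tilde G)}\le(1+2\sqrt{34})\sqrt{c\,\mathcal R_{\mathcal X}(G)}.$$
Since $(1+2\sqrt{34})^2<161$, the results of this section read as follows.

**Theorem 4 (Regret and Minimax MSE):** *Consider the model (1) with $m\ge2$.*

1) *If $T=I$, then $\mathcal R_L(G_{\rm MX})\le6\,\mathcal R_L^o$. For general $T$, the minimax MSE estimator obeys no such bound with any constant.*
2) *If $\mathcal X$ is compact, convex and balanced, and $\tilde G$ minimizes $W$ within a factor $c\ge1$, then $\mathcal R_{\mathcal X}(\tilde G)\le161\,c\,\min_G\mathcal R_{\mathcal X}(G)$.*

For the unit $\ell_1$ ball, the maximum in $W$ is attained at a coordinate vector, so a convex program gives $c=1$. For the peak constraint $|x_i|\le1$, an SDP gives $c=4/\pi$. Indeed, for $Y\succeq0$, the least trace of a diagonal matrix dominating $Y$ lies between $\max_{|x_i|\le1}x^*Yx$ and $4/\pi$ times this maximum [20].

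## VII. CONCLUSION

For a vector parameter in an ellipsoid and a random model matrix with arbitrary second-order statistics, one SDP attains the linear minimax regret within a factor $5+2\sqrt2$. Unless P = NP, no efficient method guarantees a fixed factor below 2, which explains why the scalar solution of [1] has no efficiently computable exact extension to general covariances. For Kronecker covariances the problem can be solved to any accuracy in polynomial time. The best efficiently achievable factor for general covariances remains open.
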